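# Replacing the Stochastic Adversary of SVM by Student Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni, Crammer and Globerson train a classifier against an adversary that sees the weights and then perturbs each input by a mean zero vector with bounded second moment. We ask whether ordinary noise, drawn without looking at the weights, can do the same job. We show that spherical Student noise with two degrees of freedom is at least as harmful as the adversary for every convex loss in every dimension, and exactly as harmful for the binary hinge loss. With $L$ classes, the noisy hinge loss lies between the adversarial losses with budgets $\sigma$ and $(L-1)\sigma$. In dimension two or more no noise achieves a smaller factor, even if it depends on the example. The factor becomes logarithmic in $L$ when a small additive error is allowed. The underlying inequality extends Scarf's bound from the line to all dimensions with no loss in the constant.

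## 1 Introduction

Two common ways to make a classifier robust are to add random noise to its training inputs and to let an adversary move them. Noise is cheap, since it only has to be sampled. An adversary gives a worst case guarantee, but its reply must be recomputed whenever the classifier changes.

The stochastic adversaries of Livni, Crammer and Globerson [10] combine the two ideas. They add mean zero noise, but choose its distribution after seeing the weights. A bound on the expected norm of the noise leads to norm regularization. A bound on the expected squared norm leads to a method called $\mathrm{RSVM}_2^2$, which minimizes a smoothed hinge loss for two classes and solves a semidefinite program for more.

Here we ask what the adversary gains from seeing the weights. Can a noise distribution fixed in advance reproduce its effect on all classifiers at once?

On the real line the answer is classical. The worst case expectation of every hinge function equals its expectation under one Student distribution [11, 13]. This fact does not settle the multiclass problem, because a maximum of three or more affine functions on $\mathbb R^d$ is in general not a sum of hinges. The adversary can exploit several directions together, and a comparison of projections does not control this.

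Our first result is that the spherical Student distribution nevertheless dominates the adversary for all convex losses, at the same scale as on the line. We prove it by writing down an explicit feasible point of the adversary's dual problem.

We then determine by how much a dominating noise must overshoot. Measured in the adversary's budget, the answer for $L$ classes is exactly $L-1$, and Student noise attains it for all $L$ simultaneously. Finally, we show that exact replacement fails already for two classes under the first moment constraint, under non-Euclidean norms, and, in high dimension, under every moment above the second.

## 2 Problem Formulation

Inputs are vectors $x\in\mathbb R^d$, labels lie in $\{1,\dots,L\}$ with $L\ge2$, and a classifier $w$ has one vector $w_j$ for each label. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. The multiclass hinge loss [2] is

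$$\ell(x,y;w)=\max_j\big[(w_j-w_y)\cdot x+\mathbb 1_{j\ne y}\big].$$

For a convex function $f$ and a budget $\sigma>0$, let

$$A_\sigma f=\sup\{Ef(Z):\ EZ=0,\ E\|Z\|^2\le\sigma\}.$$

Requiring $E\|Z\|^2=\sigma$, as in [10], gives the same value. Indeed, unused budget can be spent on independent mean zero noise, which does not decrease $Ef$. The adversarial loss $\ell_\sigma(x,y;w)$ is $A_\sigma$ applied to $z\mapsto\ell(x+z,y;w)$, and $\mathrm{RSVM}_2^2(\sigma)$ minimizes its average over the training set. For a single hinge $f(z)=(t+v\cdot z)_+$, Scarf's bound [13] (see also Theorem 3.6 of [10]) states that

$$A_\sigma f=\tfrac12\Big(t+\sqrt{t^2+\sigma\|v\|^2}\Big).\tag{1}$$

A *noise model* assigns to each example $(x,y)$ an integrable mean zero random vector $N_{x,y}$, which may not depend on $w$. It has *price* $\kappa$ if

$$\ell_\sigma(x,y;w)\ \le\ E\,\ell(x+N_{x,y},y;w)\ \le\ \ell_{\kappa\sigma}(x,y;w)\qquad\forall x,y,w.\tag{2}$$

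The left inequality says that training with the noise protects against the adversary. The right one limits how conservative the noise is. A model with price one is called *exact*.

The noise we use is

$$T=g/R,$$

where $g$ is a standard Gaussian vector in $\mathbb R^d$ and $R$ is independent with density $re^{-r^2/2}$ on $r>0$. This is a spherical Student vector with two degrees of freedom. Note that $ER^2=2$ and $ER^{-1}=\sqrt{\pi/2}$. The projection of $T$ on a unit vector has density $\frac12(1+t^2)^{-3/2}$, and integrating twice gives

$$E(t+\sqrt\sigma\,v\cdot T)_+=\tfrac12\Big(t+\sqrt{t^2+\sigma\|v\|^2}\Big),\tag{3}$$

which is the value in Eq. 1.

## 3 Removing the adversary

We first compare $T$ with the adversary for arbitrary convex functions, and then specialize to the hinge loss.

### 3.1 Domination by Student noise

**Theorem 3.1.** *Let $Z$ be a random vector in $\mathbb R^d$ with $EZ=0$ and $E\|Z\|^2\le\sigma$. Then every convex $f:\mathbb R^d\to\mathbb R$ satisfies*

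$$Ef(Z)\le Ef(\sqrt\sigma\,T).$$

We make some comments ahead of the proof. The scale $\sqrt\sigma$ cannot be lowered, by Eq. 1 and Eq. 3. The theorem covers the log-loss and structured hinge losses, as well as $\ell$. By Strassen's theorem [16], it is equivalent to the existence of a coupling with $E[\sqrt\sigma\,T\mid Z]=Z$. Thus any move of the adversary can be completed to Student noise by a further mean preserving perturbation.

The theorem does not follow from a comparison of projections. If $Z$ is uniform on the $2d$ points $\pm\sqrt d\,e_i$, then each unit projection of $Z$ has variance one and is dominated by that of $T$. Yet $E\|Z\|_\infty=\sqrt d$, while $E\|T\|_\infty\le\sqrt{\pi\ln 2d}$.

As in [10], we bound the adversary by a quadratic function that lies above $f$. Our quadratic depends linearly on $f$ and requires no optimization. For $z\in\mathbb R^d$, define the random weight

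$$k_z=\|z\|^2+R\,z\cdot g+\tfrac12(1-\|z\|^2)R^2 .$$

This weight can be negative, so the next lemma is not an instance of Jensen's inequality.

**Lemma 3.2.** *If $f$ is convex and Lipschitz, then $f(z)\le E[k_zf(T)]$ for all $z$.*

*Proof.* All integrals below converge absolutely, since $|f(T)|$ is at most a constant times $1+\|g\|/R$. Direct calculation gives $Ek_z=1$ and $E[k_zT]=z$, so the claim holds with equality for affine functions. After subtracting an affine function that supports $f$ at $z$, we may assume that $f\ge0$ and $f(z)=0$. We must show that $E[k_zf(T)]\ge0$.

For $z=0$ this is clear, as $k_0\ge0$. Otherwise rotate so that $z=\rho e_1$ with $\rho>0$, and put

$$m=\tfrac12(\rho-\rho^{-1}),\qquad c=\tfrac12(\rho+\rho^{-1}).$$

Then $c^2=1+m^2$ and $c-m=1/\rho$. Introduce the variables

$$a=cR,\qquad b=mR-g_1,\qquad u=\frac{ab}{c\rho},\qquad \xi=(a-b,\,g_2,\dots,g_d),$$

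and the point $z^*=-e_1/\rho$. Substitution gives three identities:

$$k_z=\rho^2(1-u),\qquad R^2+\|g\|^2=2u+\|\xi\|^2,\qquad T=z^*+\frac{c}{a}\,\xi .\tag{4}$$

The event $b\le0$ contributes a nonnegative amount, since there $k_z>0$.

Consider the event $b>0$. The map $(a,b)\mapsto(u,a-b)$ is a diffeomorphism from the open positive quadrant onto $(0,\infty)\times\mathbb R$, with absolute Jacobian $(a+b)/(c\rho)$. The density of $(R,g)$ is proportional to $a\,e^{-(R^2+\|g\|^2)/2}$. By Eq. 4, the contribution of this event is therefore a positive multiple of

$$\int_{\mathbb R^d}e^{-\|\xi\|^2/2}\int_0^\infty(1-u)e^{-u}\,\frac{a}{a+b}\,f\Big(z^*+\frac ca\xi\Big)\,du\,d\xi .\tag{5}$$

Replacing $\xi$ by $-\xi$ with $u$ fixed interchanges $a$ and $b$. Hence twice Eq. 5 equals

$$\int_{\mathbb R^d}e^{-\|\xi\|^2/2}\int_0^\infty(1-u)e^{-u}\chi_\xi(u)\,du\,d\xi ,\tag{6}$$

where

$$\chi_\xi(u)=\frac{a}{a+b}f\Big(z^*+\frac ca\xi\Big)+\frac{b}{a+b}f\Big(z^*-\frac cb\xi\Big).$$

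Now $\chi_\xi(u)$ is the height at $\lambda=0$ of the chord of the convex function $\lambda\mapsto f(z^*+c\lambda\xi)$ over the interval $[-1/b,\,1/a]$. When $u$ grows with $\xi$ fixed, $ab$ grows and $a-b$ is constant, so both $a$ and $b$ grow. The interval shrinks, and by convexity $\chi_\xi$ is nonincreasing. Consequently

$$(1-u)\big(\chi_\xi(u)-\chi_\xi(1)\big)\ge0\qquad\forall u>0 .$$

Since $\int_0^\infty(1-u)e^{-u}du=0$, each inner integral in Eq. 6 is nonnegative. □

*Proof of Theorem 3.1.* By scaling and spending any unused budget, we may assume that $E\|Z\|^2=\sigma=1$. Take $Z$ independent of $(R,g)$. The two moment constraints give $E[k_Z\mid R,g]=1$. For Lipschitz $f$, Lemma 3.2 then yields

$$Ef(Z)\le E[k_Zf(T)]=Ef(T).$$

Any convex $f$ is an increasing limit of convex Lipschitz functions, so the general case follows by monotone convergence. □

The lemma also bears on the $\ell_{2,\infty}$ regularizer of [10]. Apply it to $f(z)=\max_jw_j\cdot z$ at unit vectors $z$, and let $\beta=E[g\,f(g)]$. We get $f(z)-\beta\cdot z\le Ef(T)$, that is,

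$$\max_j\|w_j-\beta\|\le\sqrt{\pi/2}\;E\max_jw_j\cdot g .\tag{7}$$

The homogeneous case of the lemma thus recovers Linhart's inequality between circumradius and mean width [9], with the Steiner point $\beta$ as the center.

### 3.2 The price of $L$ classes

We can now answer the question posed in the introduction.

**Theorem 3.3.** *The noise $N_{x,y}=\sqrt\sigma\,T$ has price $L-1$. If $d\ge2$, no noise model has a smaller price. For $L=2$ it is, in distribution, the only exact noise model.*

In particular, a minimizer of the average noisy loss has $\mathrm{RSVM}_2^2(\sigma)$ objective at most the optimal value of $\mathrm{RSVM}_2^2((L-1)\sigma)$. The infinite variance of $T$ causes no difficulty in this minimization. Moving the factor $r$ from the density of $R$ into the maximum gives

$$E\,\ell(x+\sqrt\sigma\,T,y;w)=\sqrt{\tfrac\pi2}\;E\max_j\Big[(w_j-w_y)\cdot(|g_0|x+\sqrt\sigma\,g)+|g_0|\mathbb 1_{j\ne y}\Big],\tag{8}$$

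where $g_0$ is one more independent standard Gaussian. A single maximization over labels therefore yields an unbiased subgradient with Gaussian tails.

*Proof.* The left inequality in Eq. 2 is Theorem 3.1.

For the right inequality, let $S$ be an event of probability $q$ and let $\theta$ be a unit vector. By Eq. 3, for every $t$,

$$E[\theta\cdot T\,\mathbb 1_S]\le E(t+\theta\cdot T)_+-tq=\tfrac12\Big(\sqrt{1+t^2}+(1-2q)t\Big).$$

Taking the infimum over $t$ and the supremum over $\theta$ gives

$$\|E[T\mathbb 1_S]\|^2\le q(1-q).\tag{9}$$

Let $J$ be the first label attaining the maximum in $\ell(x+\sqrt\sigma\,T,y;w)$, let $q_j=P(J=j)$, and set $Z=\sqrt\sigma\,E[T\mid J]$. Then $EZ=0$, and Eq. 9 gives

$$E\|Z\|^2\le\sigma\sum_{j:\,q_j>0}(1-q_j)\le(L-1)\sigma .$$

Moreover,

$$E\,\ell(x+Z,y;w)\ge E\big[(w_J-w_y)\cdot(x+Z)+\mathbb 1_{J\ne y}\big]=E\,\ell(x+\sqrt\sigma\,T,y;w).\tag{10}$$

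This proves that Student noise has price $L-1$.

Next suppose that $d\ge2$ and that some noise model has price $\kappa$. Fix $y$, take $x=Me_2$ with $M$ large, and write $N=N_{x,y}$. Consider any function on the line of the form

$$\phi(\tau)=\max\Big(0,\ \max_{1\le k\le L-1}(s_k\tau-t_k)\Big).$$

Set $w_y=0$, and give the other labels the weights $s_ke_1-\frac{t_k+1}{M}e_2$. Then

$$|\ell(x+z,y;w)-\phi(z_1)|\le\max_k|t_k+1|\cdot|z_2|/M .$$

When all $s_k$ and $t_k$ vanish, the loss is $(-z_2)_+/M$. So Eq. 1, Eq. 2 and $EN=0$ imply $E|N_2|\le\sqrt{\kappa\sigma}$, whatever $M$ is. The adversary's $E|Z_2|$ is likewise bounded by the square root of its budget. Hence Eq. 2 gives, for each fixed $\phi$,

$$A_\sigma\phi-O(1/M)\le E\phi(N_1)\le A_{\kappa\sigma}\phi+O(1/M).\tag{11}$$

Fix $D>1$ and let $\phi_j(\tau)=D^j(\tau-D^j)_+$ for $j=1,\dots,L-1$. Each $\phi_j$ has the required form. So does their sum, with $s_k=\sum_{j\le k}D^j$ and $t_k=\sum_{j\le k}D^{2j}$. Apply the left side of Eq. 11 to each $\phi_j$ and the right side to the sum. Letting $M\to\infty$, we obtain

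$$\sum_jA_\sigma\phi_j\le A_{\kappa\sigma}\Big(\sum_j\phi_j\Big).\tag{12}$$

By Eq. 1, each term on the left equals $\frac12D^j(\sqrt{D^{2j}+\sigma}-D^j)$, which tends to $\sigma/4$ as $D\to\infty$. On the other hand,

$$s_k\tau-t_k\le\frac{s_k^2\tau^2}{4t_k}\le\frac{\tau^2}{4(1-1/D)^2},$$

so the right side of Eq. 12 is at most $\kappa\sigma/(4(1-1/D)^2)$. Letting $D\to\infty$ gives $\kappa\ge L-1$.

Finally, let $L=2$ and let $N=N_{x,y}$ belong to an exact model. The loss at $x+z$ is $(1+v\cdot x+v\cdot z)_+$, where $v$ is the difference of the two weight vectors. Exactness says that

$$E(t+v\cdot N)_+=\sup_ZE(t+v\cdot Z)_+\tag{13}$$

whenever $t-v\cdot x=1$. Both sides are continuous and positively homogeneous in $(t,v)$, and both change by $-t$ when $(t,v)$ is negated. So Eq. 13 holds for all $(t,v)$. Differentiating in $t$ determines the distribution of each $v\cdot N$, and these determine the distribution of $N$. □

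As an example, take three unit weight vectors at angles of $120^\circ$, and the input $x=\frac23w_y$, at which all three terms of the loss tie. The adversarial loss is $\sqrt\sigma$ and the noisy loss is $\frac{3\sqrt3}{4}\sqrt\sigma$. Here the noise acts like a budget of $\frac{27}{16}\sigma$, compared with $2\sigma$ in the worst case.

### 3.3 Extension to large label sets

The lower bound above uses weights of very different sizes. The next theorem shows that the linear dependence on $L$ disappears if we tolerate a small multiple of the $\ell_{2,\infty}$ norm.

**Theorem 3.4.** *Let $0<\epsilon\le1$ and $\kappa=2\ln L\cdot\ln(e/\epsilon)$. For all $x,y,w$,*

$$E\,\ell(x+\sqrt\sigma\,T,y;w)\le\ell_{\kappa\sigma}(x,y;w)+\epsilon\sqrt{2\sigma\ln L}\,\max_j\|w_j\| .$$

*Proof.* We use a standard selection bound (cf. [12]). For fixed vectors $h_1,\dots,h_L$ and any random index $J$,

$$E[h_J\cdot g]\le\sqrt{2\ln L\cdot E\|h_J\|^2}.\tag{14}$$

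Indeed, $\sum_jE\exp(\lambda h_j\cdot g-\lambda^2\|h_j\|^2/2)=L$, so Jensen's inequality gives $\lambda E[h_J\cdot g]\le\ln L+\lambda^2E\|h_J\|^2/2$. Optimizing over $\lambda>0$ yields Eq. 14.

Let $J$ be the maximizing label, as before. Split $T$ into the mean zero parts $T'=T\mathbb 1_{R\ge\epsilon}$ and $T''=T\mathbb 1_{R<\epsilon}$, and put $h_J=E[T'\mid J]$. Applying Eq. 14 conditionally on $R$, and then the Cauchy–Schwarz inequality, gives

$$E\|h_J\|^2=E[h_J\cdot T']\le\sqrt{2\ln L\cdot E[R^{-2}\mathbb 1_{R\ge\epsilon}]\cdot E\|h_J\|^2}.$$

Since $E[R^{-2}\mathbb 1_{R\ge\epsilon}]=\int_\epsilon^\infty e^{-r^2/2}\,dr/r\le\ln(e/\epsilon)$, we have $E\|h_J\|^2\le\kappa$. The argument of Eq. 10 with $Z=\sqrt\sigma\,h_J$ now bounds the noisy loss by

$$\ell_{\kappa\sigma}(x,y;w)+\sqrt\sigma\,E[w_J\cdot T''].$$

To bound the last term, apply Eq. 14 conditionally on $R$ to the vectors $w_j$, and use $E[R^{-1}\mathbb 1_{R<\epsilon}]\le\epsilon$. □

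### 3.4 Other norms and moments

The framework of [10] allows other ways of measuring the size of a mean zero perturbation. We now show that they behave differently even in the binary case.

**Theorem 3.5.** *Let $L=2$.*

1. *Under the constraint $E\|Z\|\le\sigma$, no noise model satisfies the left inequality in Eq. 2.*
2. *Under the constraint $E\|Z\|_\circ^2\le\sigma$, for a norm $\|\cdot\|_\circ$, an exact noise model exists if and only if the norm comes from an inner product.*
3. *Under the constraint $E\|Z\|^p\le\sigma$ with $2<p<\infty$, no exact noise model exists once $d$ is large enough.*

*Proof.* For the first claim, recall that the adversarial loss is $\ell+\sigma\|v\|/2$, where $v$ is the difference of the weight vectors (Eq. 12 of [10]). At $x=0$ and $v=\delta e_1$, the adversary adds $\sigma\delta/2$ to the loss. The noise adds $\delta E(-1/\delta-N_1)_+$, which is $o(\delta)$ as $\delta\downarrow0$.

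For the other two claims, note that the derivation of Eq. 13 applies unchanged, with the supremum taken over the new constraint set.

In the second claim, inner product norms reduce to the Euclidean case by a linear change of variables. Conversely, the adversary can give $v\cdot Z$ precisely the mean zero distributions with variance at most $\sigma\|v\|_*^2$, where $\|\cdot\|_*$ is the dual norm. By Eq. 1, Eq. 3 and Eq. 13, $v\cdot N$ is then distributed as $\sqrt\sigma\|v\|_*T_1$. Hence $E|v\cdot N|^r=C_r\|v\|_*^r$ with $0<C_r<\infty$ for $0<r<2$. Take expectations in the scalar inequality $|s+t|^r+|s-t|^r\le2|s|^r+2|t|^r$, divide by $C_r$, and let $r\uparrow2$:

$$\|v+v'\|_*^2+\|v-v'\|_*^2\le2\|v\|_*^2+2\|v'\|_*^2 .$$

Applying this to $v+v'$ and $v-v'$ gives the reverse inequality. So the parallelogram law holds, and both norms come from inner products.

For the third claim, scale to $\sigma=1$ and suppose that exact models exist in arbitrarily large dimensions. Let $v$ be a unit vector. On the right side of Eq. 13 we may replace $v\cdot Z$ by its conditional means on $\{t+v\cdot Z>0\}$ and its complement. Optimizing over two point distributions shows that $X=v\cdot N$ satisfies

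$$E(t+X)_+=\max_{0\le q\le1}\big[tq+H(q)\big],\qquad H(q)=\big(q^{1-p}+(1-q)^{1-p}\big)^{-1/p}.$$

The function $H$ is strictly concave. Hence $X$ has no atoms, and $P(X>t)=q$ when $t=H'(q)$. Substituting $q=(1-s)/2$, we find that $F(t)=P(|X|\le t)$ is the inverse function of $-K'$, where

$$K(s)=\Big(\tfrac12(1+s)^{1-p}+\tfrac12(1-s)^{1-p}\Big)^{-1/p}.$$

Since $K''(0)=1-p\ne0$, $F$ extends to an odd analytic function near zero.

The distribution of $X$ depends on neither $v$ nor $d$. So $X$ is a coordinate of a rotation invariant vector in every dimension, and by Schoenberg's theorem [14] any such variable is a scale mixture of centered Gaussians. Thus $F'(t)$ is a completely monotone function of $t^2$. It follows that $h(\eta)=F(i\eta)/i$ has nonnegative Taylor coefficients at zero, with $h'(0)>0$.

Near zero, $h$ is the inverse of $\tilde K'$, where $\tilde K(\tau)=K(i\tau)$. Writing $\tau=\tan\theta$, we have $\tilde K=B^{-1/p}$ with $B=\cos^{p-1}\theta\,\cos((p-1)\theta)$. Two differentiations in $\tau$ give

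$$\tilde K''=\frac{p-1}{p^2}\,B^{-2-1/p}\cos^{2p}\theta\,\big(p^2\cos^2\theta-\sin^2p\theta\big).$$

The first zero of $B$ is $\theta_0=\pi/(2p-2)<\pi/2$, and $\tilde K''>0$ for $0\le\theta<\theta_0$. Indeed, if $\theta\le\pi/3$ then $p\cos\theta>1$. Otherwise $\pi/2<2\theta<p\theta<\pi$, so $0<\sin p\theta<\sin2\theta<p\cos\theta$.

As $\tilde K$ blows up at $\tan\theta_0$, its derivative maps $[0,\tan\theta_0)$ onto $[0,\infty)$ with an analytic inverse. So $h$ continues analytically along the positive axis and stays bounded there. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. The series of $h$ must therefore converge everywhere. But then $h(\eta)\ge h'(0)\eta$ for all $\eta>0$, a contradiction. □

## 4 Related Work

The adversary, its dual problem and the binary smoothed loss come from [10]. Other links between robustness and regularization are given in [19] for deterministic perturbations and in [8] for mean preserving ones. Training with a prescribed noise distribution is studied in [1, 17].

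Within classification, the nearest precedent is Ginodi's thesis [6]. There the adversary is restricted to Gaussians with bounded trace, and the binary loss turns out to be a Gaussian average of the hinge. The multiclass loss of [2] is left outside that framework. We allow all distributions and all convex losses.

The case $d=1$ of Theorem 3.1 is known; see Müller and Stoyan [11, Theorem 1.10.7]. The agreement of Eq. 1 and Eq. 3 is a restatement of it. Shapiro and Kleywegt [15] replace a family of scalar distributions by a single one in the newsvendor problem, and Das, Dhara and Natarajan [3] study the tails of that distribution under a $p$-th moment constraint. Our extension to $\mathbb R^d$ appears to be new. It contains both the scalar result and Linhart's inequality (Eq. 7).

In discrete choice, Feng, Li and Wang [5] show that worst case models and fixed noise models coincide for two alternatives and differ for three or more. Theorem 3.3 measures a gap of this kind exactly.

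Van Handel [18] proved that subgaussian vectors are dominated, for all convex functions, by a universal multiple of a Gaussian vector. Sharp constants have since been found on the line [4, 20], but the constant of [20] does not persist in all dimensions. Under Bernstein moment conditions the best constant grows with the dimension [7]. These works constrain projections, whereas we constrain the norm, so their results and ours are not comparable. In our setting the sharp scalar constant holds in every dimension.

## 5 Discussion

We have determined how closely noise that ignores the classifier can imitate the adversary of $\mathrm{RSVM}_2^2$. First, one distribution protects against it for all convex losses, so a guarantee defined by a semidefinite program can be certified by sampling. Second, the imitation is exact for two classes, and costs a factor of exactly $L-1$ in the budget for $L$ classes. With a small additive error the factor is logarithmic. Together with Eq. 8, this makes the approach applicable to structured outputs, where $L$ is exponential and only a maximization oracle is available. Third, the two adversaries of [10] differ sharply: the one that yields the ordinary SVM is dominated by no noise at all.

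Several questions remain. Theorem 3.5 does not cover moments $1<p<2$. Our lower bound on the price uses inputs of large norm, and a smaller price may be possible on bounded data. Our results are also purely theoretical, and it remains to be tested whether Student noise improves accuracy over Gaussian noise in practice.

## References

[1] C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7:108–116, 1995.

[2] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2:265–292, 2001.

[3] B. Das, A. Dhara, and K. Natarajan. On the heavy-tail behavior of the distributionally robust newsvendor. *Operations Research*, 69, 2021.

[4] D. Davis and S. Power. The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170, 2026.

[5] G. Feng, X. Li, and Z. Wang. On the relation between several discrete choice models. *Operations Research*, 65, 2017.

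[6] I. Ginodi. *Gaussian Robust Classification*. MSc thesis, Hebrew University, 2010. arXiv:1104.0235.

[7] E. M. Khribch and B.-E. Chérief-Abdellatif. Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions. arXiv:2609.02398, 2026.

[8] J. Li, S. Lin, J. Blanchet, and V. A. Nguyen. Tikhonov regularization is optimal transport robust under martingale constraints. In *NeurIPS*, 2022.

[9] J. Linhart. Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Archiv der Mathematik*, 29:558–560, 1977.

[10] R. Livni, K. Crammer, and A. Globerson. A simple geometric interpretation of SVM using stochastic adversaries. In *AISTATS*, pages 722–730, 2012.

[11] A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[12] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

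[13] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209, 1958.

[14] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.

[15] A. Shapiro and A. Kleywegt. Minimax analysis of stochastic problems. *Optimization Methods and Software*, 17:523–542, 2002.

[16] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

[17] L. van der Maaten, M. Chen, S. Tyree, and K. Weinberger. Learning with marginalized corrupted features. In *ICML*, 2013.

[18] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

[19] H. Xu, C. Caramanis, and S. Mannor. Robustness and regularization of support vector machines. *JMLR*, 10:1485–1510, 2009.

[20] Y. Zhang. Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819, 2026.
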